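# Identifying Physical Representation Languages from Stable Passive Records of One Nonlinear Medium

Claude

*Autonomous unpublished manuscript*

## Abstract

Can space, and the types of the fields on it, be identified from trajectories scrambled by an unknown nonlinear sensor? We study quasilinear systems of exact differential forms with convex energy on closed manifolds. The sensor sees the full state on an open subset of a Sobolev space. It is *stable*, meaning that it and its inverse are uniformly continuous. The medium is *faithful*, meaning that its wave speeds depend nondegenerately on the *active* field components, those that enter the nonlinearity. Kerr electrodynamics is faithful on every closed Riemannian three-manifold.

We prove that two faithful systems with the same record live on $C^1$-diffeomorphic manifolds, and that near each state their active components are related pointwise. If all components are active, the number, degree and twist of the fields agree. For fully active or dielectric Maxwell systems, the whole change of variables is locally affine. For Kerr media it is a constant times an isometry. No fingerprint, intervention or second medium is used. Stability cannot be weakened to continuity: near nonstationary states, any two of these systems are topologically conjugate, even in different spatial dimensions.

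## 1. Introduction

Zhang and Xu [1] ask whether anonymous measurements determine the *representation language* of a field theory: its carrier, form degrees, twists, differential and residual gauge. They answer positively on finite complexes under a rich experimental protocol. Their record includes a fingerprint that separates the cells, an observation of the boundary operator, and designed interventions. They also show that locality has no chart-free meaning for a linear operator, and they leave smooth manifolds to future work.

The fingerprint and boundary observation already encode the carrier. The more basic question is whether the dynamics alone does. We show that it can, even through a nonlinear, nonlocal and nondifferentiable sensor.

The mechanism is that a short wave packet is a clock, whose rate depends on the field at one point. Any competing description of the same trajectories must contain this clock. The clock cannot sit at two places in that description, because a local change of state could then alter its rate at one place and not at the other. Each point of space therefore selects a point of the competing space.

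We make four contributions.

1. The active field of a faithful system is a pointwise function of the field of any stably equivalent system in our class. The competitor may have any dimension $n'\ge2$, field content and medium.
2. If both systems are faithful, their manifolds are diffeomorphic. If they are also fully active, their field types agree.
3. For faithful Maxwell systems that are fully active or dielectric, we determine the entire residual gauge.
4. With a merely continuous sensor, records near a nonstationary state do not determine even the dimension.

These are uniqueness theorems for exact records. We do not give a finite-sample algorithm.

## 2. Related work and distinction

Autoencoder methods learn coordinates together with dynamics [2], but nonlinear mixing is generally unidentifiable without further structure [3]. Ahuja, Hartford and Bengio [4] identify latent states up to maps that intertwine the candidate mechanisms. For Maxwell systems of the types above we compute these maps, although both the mechanism and the underlying space are unknown.

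Several linear theories reconstruct space from operators. They use a supplied algebra of functions [5], an order structure [6], or the minimal Laplacian of a generic manifold with boundary [7]. Cotler, Penington and Ranard [8] study generic uniqueness of local tensor factorizations. In all of these the unknown change of variables is linear. Classical Lie–Bäcklund theory [9] allows nonlinear changes, but assumes that they are local. Here locality is the conclusion.

Nonlinearity is known to help in inverse problems [10, 11], where calibrated sources and receivers are available. Kempf [12] and Chen and Wang [13] extract geometry from a spectrum together with couplings between normal modes. A nonlinear sensor can change such couplings.

Our analytic starting point is the nonuniform dependence of quasilinear flows on their data [14–18]. The idea of dephasing a high-frequency wave by a small low-frequency change comes from that literature. There it is applied to the solution map, and we apply it to an arbitrary conjugacy. Our use of a fixed point theorem in place of differentiability resembles Gorelik's principle for uniform homeomorphisms [19]. We know of no earlier theorem that forces a uniformly continuous conjugacy between hyperbolic flows to be pointwise.

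## 3. Problem and identifiability

**Languages.** Let $M$ be a closed connected smooth manifold of dimension $n\ge2$, with orientation line bundle $o(M)$. Let $F_1,\dots,F_n$ be flat real vector bundles, possibly of rank zero. The rank of $F_k$ counts the fields of degree $k$, and its holonomy records their twist. Fields and potentials are sections of
$$V=\bigoplus_k\Lambda^kT^*M\otimes F_k,\qquad V^\star=\bigoplus_k\Lambda^{k-1}T^*M\otimes F_k .$$
Fix parallel nondegenerate pairings $F_k\otimes F_{n+1-k}\to o(M)$. With the wedge product, they give a density-valued pairing $a\cdot u$ of $V^\star$ with $V$. We require $\int a\cdot db=-\int b\cdot da$ for all potentials $a,b$.

**Media.** A medium is a smooth energy density $\mathcal E(x,e)$ with positive definite fibre Hessian. It is defined on an open set $\mathcal D\subset V$ with nonempty convex fibres. Put $K=\partial_e\mathcal E\in V^\star$ and $Q=\partial_eK$. The field equation is
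$$\partial_tu=X(u):=d\,K(x,u).\tag{1}$$
Its symbol is $A(x,e;\xi)v=\xi\wedge Q(x,e)v$. Skew-adjointness of $d$ makes $a\cdot(\xi\wedge b)$ symmetric, so $Q$ symmetrizes $A$.

The state space $\mathcal X$ consists of the exact forms in $H^s(M;V)$, for an integer $s>n/2+1$. A state is *admissible* if it takes values in $\mathcal D$. A *system* is a language together with a medium and a state space.

**Active components.** Fix flat splittings $F_k=\bar F_k\oplus F_k^0$, with induced projection $e\mapsto\bar e\in\bar V$, such that $Q$ depends only on $(x,\bar e)$. The system is *fully active* if $\bar V=V$.

A *speed* is a simple nonzero eigenvalue of $A(x,e;\xi)$. For fixed $x$ and $\xi$, it is locally a smooth function of $\bar e$.

**Definition.** Let $m=\operatorname{rank}\bar V\ge1$. A value $\bar e$ over $x$ is *regular* if there are $m+1$ speeds there, possibly with different covectors $\xi$, such that any $m$ of their differentials in $\bar e$ are independent. A system is *faithful* if, for every $x$, the irregular values lie in the zero set of a nonzero real-analytic function on the projected fibre $\bar{\mathcal D}_x$.

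**Records.** A *stable sensor* maps an open set of admissible states injectively into a metric space. It is uniformly continuous, and so is its inverse on the image. Its *record* is the set of all observed solution segments, with their time parametrization.

If two systems have the same record, composing one sensor with the inverse of the other gives a *stable chart*
$$h:\mathcal O\subset\mathcal X\longrightarrow\mathcal O'\subset\mathcal X'.$$
This is a homeomorphism between open sets of admissible states that sends solutions to solutions, with $h$ and $h^{-1}$ uniformly continuous. Every $C^1$ diffeomorphism that sends solutions to solutions is locally a stable chart. Primes refer to the second system, and we do not assume $n=n'$ or $s=s'$.

**Theorem 1 (Passive identification).** *Let $h$ be a stable chart from a faithful system to any system, and let $u_*\in\mathcal O$. The following hold for states in a neighborhood of $u_*$.*

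*(i) There is a continuous map $\Phi:M\to M'$ such that, for each $x$, the value $\bar u(x)$ is a function of $\overline{h(u)}(\Phi(x))$.*

*(ii) If the second system is also faithful, then $\Phi$ is a $C^1$ diffeomorphism and*
$$\overline{h(u_*+v)}(y)=G\big(y,\bar v(\Phi^{-1}y)\big),$$
*where $G$ is $C^1$ and is a diffeomorphism onto its image in each fibre. Moreover, $\bar F_k\cong\Phi^*\bar F_k'$ as flat bundles for $k<n$. If both systems are fully active, this holds for $k=n$ as well.*

A *Maxwell system* has $n=3$, $F_2=o(M)\oplus\mathbb R$ and $F_1=F_3=0$, with $u=(D,B)$ and $K=(H,-E)$. It is *dielectric* if
$$\mathcal E=\mathcal E_e(x,D)+\tfrac12\,\mu^{-1}B\wedge B$$
and the active component is $D$. The permeability $\mu(x)$ may be anisotropic.

**Theorem 2 (Residual Maxwell gauge).** *Let $h$ be a stable chart between faithful Maxwell systems, each fully active or dielectric. Near each state,*
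$$h(u)=\Phi_*(gu)+u_0',\qquad K'(h(u))=\Phi_*(gK(u))+\alpha .$$
*Here $\Phi$ is a $C^1$ diffeomorphism, $g$ is a parallel automorphism of $F_2$, and $u_0'$ and $\alpha$ are fixed closed forms. In the dielectric case, $g$ is diagonal and $u_0'$ has no magnetic component.*

Conversely, a map satisfying these two identities sends solutions to solutions. On an orientable manifold, $g$ is a constant matrix in $GL_2(\mathbb R)$. This accounts for units, duality rotations and the constant axion shear of [1]. On a nonorientable manifold, $g$ must be diagonal, so straight and twisted fields cannot mix.

### 3.1 Why stability and nonlinearity are needed

**Theorem 3 (No identification by continuous charts).** *Take any two systems and a nonstationary admissible state of each. Some homeomorphism between neighborhoods of these states sends solutions to solutions.*

Some condition on the nonlinearity is also needed. In a linear medium, the propagator $e^{tX}$ is a stable chart, and it is generally not pointwise. Finally, the phenomenon belongs to the continuum. In finite dimensions, any two smooth vector fields on spaces of equal dimension are smoothly conjugate near nonstationary points. Our results therefore do not contradict the impossibility theorem in [1].

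## 4. Blind identification argument

The main step is the following statement. It assumes faithfulness of neither system.

**Proposition 4 (Speeds are pointwise in every stable chart).** *Let $h$ be a stable chart, $u_0\in\mathcal O$ and $x_0\in M$. Let $p$ be a speed at $(x_0,\bar u_0(x_0))$ with $dp\ne0$. Then there is $y\in M'$ such that, for $u$ near $u_0$, the number $p(\bar u(x_0))$ is a function of $\overline{h(u)}(y)$.*

In the first stage, we add a packet of frequency $\lambda$ at $x_0$. On the time scale $1/\lambda$, its orbit is nearly a circle. Every nearby state follows the same circle at its own rate $p(\bar u(x_0))$.

In the second stage, we transport this circle through $h$. Splicing two states with different rates shows that the transported oscillation concentrates at a single point $y$.

In the third stage, a continuation argument removes the packet and proves Proposition 4.

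In the final stage, faithfulness turns speeds into field values, and closedness of the forms determines their degrees and twists. Appendix A contains the proofs.

## 5. Examples

**Kerr electrodynamics.** On a closed Riemannian three-manifold, take
$$\mathcal E=\Big(\tfrac12|D|^2+\tfrac12|B|^2+\tfrac{\kappa(x)}4|D|^4\Big)\mathrm{vol},\qquad\kappa>0.$$
Identify forms with vectors. The electric Hessian is $(1+\kappa|D|^2)I+2\kappa D\otimes D$. For a unit covector $\xi$, the squared nonzero eigenvalues of $A$ are the eigenvalues of this matrix compressed to $\xi^\perp$. If $\xi\times D\neq0$, they are distinct, and the larger satisfies
$$p^2=1+3\kappa|D|^2-2\kappa\langle\xi,D\rangle^2,\qquad \nabla_Dp^2=6\kappa D-4\kappa\langle\xi,D\rangle\xi .$$
For $D\neq0$, these gradients fill a two-sphere minus a point. Finitely many planes cannot cover that set, so we can choose four gradients of which any three are independent. Thus every $D\ne0$ is regular, and the system is faithful.

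**Corollary 5.** *Near each state, including the vacuum, a stable chart between two Kerr systems has the form $h=c\,\Phi_*$. Here $\Phi$ is an isometry, $c$ is a nonzero constant, and $\kappa=c^2\,\kappa'\circ\Phi$.*

**Irrotational gas dynamics.** On a closed Riemannian manifold, take $F_1=\mathbb R$ and $F_n=o(M)$. The fields are an exact velocity form $v$ and the deviation of the density $\rho$ from its mean. The energy is $(\tfrac12\rho|v|^2+U(\rho))\,\mathrm{vol}$, and the sound speed is given by $c^2=\rho U''(\rho)>0$. Let $\mathcal D$ be any fibrewise convex open part of the subsonic region $|v|<c$.

Up to sign, $\langle\xi,v\rangle+c(\rho)|\xi|$ is a speed. For unit $\xi$, its differential is $(\xi,\,dc/d\rho)$. If $dc/d\rho\ne0$, finitely many linear hyperplanes cannot contain these vectors. The system is then fully active and faithful. This covers polytropic gases with exponent greater than one.

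## 6. Discussion

In [1], an experimenter supplies the operations that separate points. Here the field supplies them by changing the speed of its own fluctuations. An arbitrarily small open set of states and arbitrarily short trajectories suffice.

The price is an exact, full-state record at all spatial scales. Stability is measured in the Sobolev norm of the state space, and the proof uses arbitrarily high frequencies. We do not treat boundaries, partial observation, semilinear equations or finite-resolution error bounds. Outside the Maxwell case, we make no claim about inactive components.

## 7. Conclusion

For faithful systems, locality is an invariant of the dynamics under stable changes of coordinates. A stable passive record determines the manifold and the pointwise structure of the active fields. For Kerr electrodynamics, it determines the Riemannian manifold and both fields, up to an isometry and one unit.

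## Appendix A. Proof details

### A.1 Conventions and standard estimates

Fix auxiliary metrics and connections. Write $\|\cdot\|_l$ for the $H^l$ norm and $\|\cdot\|$ for the state norm. Shrink $\mathcal O$ to a ball $\mathcal B$ about the state of interest. We arrange that $\mathcal B$ and $h(\mathcal B)$ are bounded, and that their elements take values in compact, fibrewise convex subsets of $\mathcal D$ and $\mathcal D'$.

We use four standard facts [14, 20].

**Well-posedness.** Such data have unique solutions $\varphi_tu$ on a common time interval. The solutions are uniformly bounded in $C(H^s)\cap C^1(H^{s-1})$, so they are uniformly Lipschitz in $(t,x)$. The flow is jointly continuous, and smooth data give smooth solutions. The map $X$ is Lipschitz from $H^s$ to $H^{s-1}$ on these sets. By uniqueness, $h^{-1}$ also sends solutions to solutions.

**Energy.** Let $Q(t,x)$ be symmetric, uniformly positive, Lipschitz, and bounded in $H^s$. Write $A(\nabla)f=\sum_i dx^i\wedge Q\nabla_if$. If $\partial_tf=A(\nabla)f+R$, then for bounded times
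$$\|f(t)\|_l\le C\Big(\|f(0)\|_l+\int_0^t\|R\|_l\Big),\qquad l=0,s.\tag{2}$$

**Products.** Since $s-1>n/2$, any bundle map $N$ satisfies
$$\|\nabla^s(Nf)-N\nabla^sf\|_0\le C\|N\|_s\|f\|_{s-1}.\tag{3}$$
In particular, $\|Nf\|_s\le C\sup_{\operatorname{supp}f}|N|\,\|f\|_s+C\|N\|_s\|f\|_{s-1}$.

**Ellipticity.** For closed $f$,
$$\|f\|_s\le C\big(\|\nabla^{s-1}d(Qf)\|_0+\|f\|_{s-1}\big).\tag{4}$$
Indeed, $f\mapsto(df,d(Qf))$ has injective symbol. If $f=\xi\wedge b$ and $\xi\wedge Qf=0$, then $Qf\cdot f=b\cdot(\xi\wedge Qf)=0$. Apply the first-order elliptic estimate to $\nabla^{s-1}f$ and use (3).

We also need two constructions for exact forms. A closed form on a coordinate ball agrees on any smaller ball with a state, obtained by cutting off a primitive. In particular, values at finitely many points can be prescribed independently.

Next, Hodge theory gives a bounded right inverse $d^{-1}:\mathcal X'\to H^{s'+1}$. For disjoint closed sets $C_0,C_1\subset M'$, take a smooth $\chi$ equal to $0$ near $C_0$ and to $1$ near $C_1$. Put $Tv=d(\chi\,d^{-1}v)$. The **splice** of two states $u,\tilde u$ is
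$$\hat u=h^{-1}\big(h(u)+T(h(\tilde u)-h(u))\big).$$
Then $h(\hat u)$ equals $h(u)$ near $C_0$ and $h(\tilde u)$ near $C_1$. As $\|\tilde u-u\|\to0$, the splice is defined and $\|\hat u-u\|\to0$. This convergence is uniform while $h(u)$ stays a fixed distance from the boundary of $h(\mathcal B)$.

Finally, fix a nonprincipal ultrafilter on the integers $\lambda\ge1$, and write $\operatorname{Lim}$ for limits along it.

### A.2 Clocks

Take $x_0,u_0,p$ as in Proposition 4, and let $\xi$ be the covector of $p$. Set
$$P(u)=p(\bar u(x_0)).$$
Choose a ball $\mathcal B_0\subset\mathcal B$ about $u_0$. We take it so small that, on the closure of its set of values at $x_0$, the speed $p$ remains simple and nonzero, has $dp\neq0$, and has a smooth eigenvector $r(e)$. Then $r(e)=\xi\wedge b(e)$ with $b=Qr/p$.

Choose a ball $\mathcal B_0'$ about $h(u_0)$ with $3\mathcal B_0'\subset h(\frac12\mathcal B_0)$, where multiples denote concentric balls. Put $\mathcal U=h^{-1}(\mathcal B_0')$.

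Use coordinates centered at $x_0$, flat frames, and a nonzero bump function $\psi$. Define exact packets
$$w_\lambda(\theta,e)=d\Big[\lambda^{n/4-s-1}\psi(\sqrt\lambda\,x)\sin\big(\lambda\langle\xi,x\rangle+\theta\big)\,b(e)\Big].$$
Their principal parts are
$$w^0_\lambda(\theta,e)=\lambda^{n/4-s}\psi(\sqrt\lambda\,x)\cos\big(\lambda\langle\xi,x\rangle+\theta\big)\,r(e).$$
For large $\lambda$, direct differentiation gives $\|w_\lambda\|_l\asymp\lambda^{l-s}$. The remainder $w_\lambda-w_\lambda^0$ and its $\theta$-derivative are $O(\lambda^{l-s-1/2})$ in $H^l$. Also $\sup|w_\lambda|\to0$, and the maps $(\theta,e)\mapsto w_\lambda\in H^s$ are uniformly Lipschitz.

For $u\in\mathcal U$ and $0<\delta<\delta_0$, define the circle
$$\gamma_\lambda(\theta)=u+\delta\,w_\lambda(\theta,u(x_0)).$$
For small $\delta_0$, it lies in $\frac34\mathcal B_0$ and its image lies in $2\mathcal B_0'$.

**Lemma A1.** *Fix $(u,\delta)$. There is $C$ with the following property. Let $\epsilon>0$ be small, let $\tau_0>0$, and let $z_\lambda$ be states with $\|z_\lambda-\gamma_\lambda(0)\|\le\epsilon$. Then, for all large $\lambda$,*
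$$\big\|\varphi_{\tau/\lambda}z_\lambda-\gamma_\lambda(\tau P(z_\lambda))\big\|\le C\epsilon\qquad(0\le\tau\le\tau_0).$$

*Proof.* Put $z=\varphi_tz_\lambda$, $e_\lambda=z_\lambda(x_0)$ and $\theta=\lambda tP(z_\lambda)$. Choose a smooth $u^\circ$ within $\epsilon$ of $u$, and set
$$q(t)=u^\circ+\delta w_\lambda(\theta,e_\lambda).$$
Since $|e_\lambda-u(x_0)|\le C\epsilon+o(1)$, we have $\|q(t)-\gamma_\lambda(\theta)\|\le C\epsilon$ for large $\lambda$.

Write (1) as $\partial_tz=A(z;\nabla)z+O_{H^s}(1)$. The eigenvector equation at $(x_0,e_\lambda)$ gives
$$\big(\partial_t-A(z;\nabla)\big)(z-q)=\delta\lambda\,N\,w_\lambda^0(\theta+\tfrac\pi2,e_\lambda)+O_{H^s}(\lambda^{1/2}),$$
where $N=A(x,z(t,x);\xi)-A(x_0,e_\lambda;\xi)$. The constant in the remainder may depend on $u^\circ$.

The matrix $N$ is bounded in $H^s$ on the coordinate patch. For $t\le\tau_0/\lambda$, it is $O(\lambda^{-1/2})$ on the support of the packet. By (3), the whole right side is $O(\lambda^{1/2})$ in $H^s$. Its integral over $[0,\tau_0/\lambda]$ tends to zero, and (2) proves the lemma. ∎

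### A.3 Comparing solutions of the second system

**Lemma A2.** *Let $z,\tilde z$ be solutions of the second system that lie in $h(\mathcal B)$ on $[0,t+\eta]\subset[0,1]$, with $\eta>0$. Put*
$$g(t)=\nabla^{s'-1}\,\frac{z(t+\eta)-z(t)}{\eta},$$
*and define $\tilde g$ likewise. For smooth $0\le\chi\le1$, let $\Delta_\chi$ be the supremum of $|\overline{z(0)-\tilde z(0)}|$ on $\operatorname{supp}\chi$. Then*
$$\|\chi(g-\tilde g)(t)\|_0\le C\|(g-\tilde g)(0)\|_0+C\frac t\eta(\Delta_\chi+t+\eta)+C_\chi t,$$
*where $C$ does not depend on $\chi$.*

*Proof.* The difference quotient $f=(z(t+\eta)-z(t))/\eta$ satisfies $\|f\|_{s'-1}\le C$ and $\|f\|_{s'}\le C/\eta$. It solves $\partial_tf=d(Q_\eta f)$, where $Q_\eta$ is the average of $Q'$ over the segment from $z(t)$ to $z(t+\eta)$. By (3),
$$\partial_tg=A_\eta(\nabla)g+O_{L^2}(1),\qquad\|g\|_0\le C,\qquad\|g\|_1\le C/\eta.$$
The same holds for $\tilde g$. Therefore
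$$\big(\partial_t-A_\eta(\nabla)\big)\big[\chi(g-\tilde g)\big]=\chi(A_\eta-\tilde A_\eta)(\nabla)\tilde g+O_{L^2}(C_\chi).$$
Since $Q'$ depends only on active components, $|Q_\eta-\tilde Q_\eta|\le C(\Delta_\chi+t+\eta)$ on $\operatorname{supp}\chi$. Apply (2) with $l=0$. ∎

### A.4 A clock occupies one point

Define the transported velocity and a finite measure on $M'$ by
$$Y_\lambda(\theta)=\nabla^{s'-1}X'\big(h(\gamma_\lambda(\theta))\big),\qquad\nu_{u,\delta}=\operatorname{Lim}\,|Y_\lambda(\pi)-Y_\lambda(0)|^2\,\mathrm{vol}.$$
The limit is in the weak-* sense. The *rate* of a sequence of states is $\operatorname{Lim}P(z_\lambda)$. The sequence $\gamma_\lambda(0)$ has rate $P(u)$.

**Lemma A3.** *Fix $(u,\delta)$. There is a function $\omega(\epsilon)$, tending to $0$ as $\epsilon\to0$, with the following property for small $\epsilon$. Suppose $z_\lambda$ and $\tilde z_\lambda$ lie within $\epsilon$ of $\gamma_\lambda(0)$ and have different rates. Then there is $C'$ such that, for every smooth $0\le\chi\le1$,*
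$$\Big(\int\chi^2d\nu_{u,\delta}\Big)^{1/2}\le\omega(\epsilon)+C'\operatorname{Lim}\Big(\sup_{\operatorname{supp}\chi}\big|\overline{h(z_\lambda)-h(\tilde z_\lambda)}\big|\Big).$$

*Proof.* Let the rates be $p_1$ and $p_2$. Both are within $C\epsilon$ of $P(u)\ne0$, so $\sigma=|p_2/p_1-1|$ lies in $(0,C\epsilon]$. Take
$$\tau=\frac{2\pi}{|p_1|}\Big\lfloor\frac1{2\sigma}\Big\rfloor,\qquad t=\frac\tau\lambda,\qquad\eta=\frac\epsilon\lambda .$$
Modulo $2\pi$, the angle $\tau p_1$ is zero, and $\tau p_2$ is within $2\pi\sigma$ of $\pi$.

By Lemma A1, the following hold for a set of $\lambda$ in the ultrafilter.

- On $[0,\eta]$, both solutions are within $C\epsilon$ of $\gamma_\lambda(0)$.
- On $[t,t+\eta]$, the first is within $C\epsilon$ of $\gamma_\lambda(0)$, and the second is within $C\epsilon$ of $\gamma_\lambda(\pi)$.
- Both remain in $\mathcal B_0$ on $[0,t+\eta]$.

Apply Lemma A2 to their images under $h$. The functions $g$ and $\tilde g$ are time averages of $\nabla^{s'-1}X'\circ h$, which is uniformly continuous into $L^2$. Hence, up to errors that tend to zero uniformly with $\epsilon$, we have $(g-\tilde g)(0)=0$ and $(g-\tilde g)(t)=Y_\lambda(0)-Y_\lambda(\pi)$. Now take $\operatorname{Lim}$. Both $t$ and $\eta$ tend to zero, and the claim follows with $C'=C\tau/\epsilon$. ∎

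**Lemma A4.** *There is $y\in M'$ such that every $\nu_{u,\delta}$ is a positive multiple of the point mass at $y$.*

*Proof.* **The measure is nonzero.** Let $f_\lambda=h(\gamma_\lambda(\pi))-h(\gamma_\lambda(0))$. Since $\|\gamma_\lambda(\pi)-\gamma_\lambda(0)\|\ge c\delta$, uniform continuity of $h^{-1}$ gives $\|f_\lambda\|_{s'}\ge c_1>0$.

At time $t=\pi/(\lambda|P(u)|)$, Lemma A1 gives $\|\varphi_t\gamma_\lambda(0)-\gamma_\lambda(\pi)\|\to0$. During that time, the image solution moves by $O(1/\lambda)$ in $H^{s'-1}$. Thus $\|f_\lambda\|_{s'-1}\to0$. Estimate (4), with the averaged Hessian, now bounds $\|Y_\lambda(\pi)-Y_\lambda(0)\|_0$ from below.

**Its support is one point.** Otherwise, choose cutoffs $\chi_0,\chi_1$ with disjoint supports and $\int\chi_i^2d\nu_{u,\delta}>0$. Choose $\epsilon$ so that $\omega(\epsilon)^2$ is smaller than both integrals.

Since $dp\ne0$, there are arbitrarily small $v$ with $P(u+v)\ne P(u)$. Let $z_\lambda=\gamma_\lambda(0)$ and $\tilde z_\lambda=z_\lambda+v$. Let $\hat z_\lambda$ be their splice for $C_i=\operatorname{supp}\chi_i$. For small $v$, all three sequences lie within $\epsilon$ of $\gamma_\lambda(0)$.

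Lemma A3 with $\chi_0$ forces $z_\lambda$ and $\hat z_\lambda$ to have the same rate. With $\chi_1$, it does the same for $\hat z_\lambda$ and $\tilde z_\lambda$. Hence $P(u)=P(u+v)$, a contradiction.

**The point does not move.** The maps $(u,\delta)\mapsto Y_\lambda(\pi)-Y_\lambda(0)\in L^2$ are bounded and equicontinuous. So $\nu_{u,\delta}$ is continuous in total variation, and its supporting point is locally constant. The parameter set $\mathcal U\times(0,\delta_0)$ is connected. ∎

### A.5 Proof of Proposition 4

Define
$$Z_\delta(u)=\operatorname{Lim}\,\overline{h\big(u+\delta w_\lambda(0,u(x_0))\big)}(y)\in\bar V_y'.$$
This map is continuous on $\mathcal U$. As $\delta\to0$, it converges uniformly to $\overline{h(u)}(y)$.

We claim that *$P$ is locally constant on each fibre of $Z_\delta$.* Fix $u$, and choose $\epsilon$ with $\omega(\epsilon)<\nu_{u,\delta}(\{y\})^{1/2}$. For $\tilde u$ close to $u$, the two packet states are within $\epsilon$ of each other. Suppose $Z_\delta(\tilde u)=Z_\delta(u)$ but $P(\tilde u)\ne P(u)$. Apply Lemma A3 with $\chi(y)=1$, and shrink $\operatorname{supp}\chi$ to $y$. The states in $h(\mathcal B)$ are uniformly Lipschitz on $M'$, so the last term tends to zero. This contradicts the choice of $\epsilon$.

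We now use Browder's theorem [21]. It states that if $C\subset\mathbb R^d$ is nonempty, compact and convex, and $f:[0,1]\times C\to C$ is continuous, then $\{(t,a):f(t,a)=a\}$ has a connected subset meeting both $t=0$ and $t=1$.

Let $v_0',v_1'\in\mathcal B_0'$ have the same active value $e'$ at $y$, and let $v_t'$ be the segment between them. Choose a linear map $S:\bar V_y'\to\mathcal X'$ with $\overline{Sa}(y)=a$. For small $\varrho$, set
$$u(t,a)=h^{-1}(v_t'+Sa)\in\mathcal U,\qquad|a|\le\varrho .$$
For small $\delta$, the map $f(t,a)=e'+a-Z_\delta(u(t,a))$ takes values in the ball $|a|\le\varrho$. Its fixed points are exactly the solutions of $Z_\delta(u(t,a))=e'$.

By the claim, $P$ is constant along Browder's connected set. So $P(u(0,a_0))=P(u(1,a_1))$ for some $|a_0|,|a_1|\le\varrho$. Letting $\varrho\to0$ gives $P(h^{-1}v_0')=P(h^{-1}v_1')$. ∎

### A.6 Proof of Theorem 1(i)

Fix $x$, and write $F(u')=\overline{h^{-1}(u')}(x)$. This map is continuous and open. Let $Z$ be the analytic zero set from the definition of faithfulness, and put
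$$\mathcal B^{\rm reg}=\{u\in\mathcal B:\bar u(x)\notin Z\}.$$

**All speeds select the same point.** Let $u_0\in\mathcal B^{\rm reg}$, with speeds $p_0,\dots,p_m$ as in the definition. Proposition 4 gives points $y_0,\dots,y_m$. Write $P_i(u)=p_i(\bar u(x))$.

Suppose $I=\{i:y_i\ne y_0\}$ contains some $j$. The functions $p_1,\dots,p_m$ are local coordinates on $\bar V_x$, and $\partial p_0/\partial p_j\ne0$. Choose $\tilde u$ close to $u_0$ whose active value at $x$ differs only in the coordinate $p_j$. Then $P_0(\tilde u)\ne P_0(u_0)$.

Splice $u_0$ and $\tilde u$ with $C_0=\{y_0\}$ and $C_1=\{y_i:i\in I\}$. The splice satisfies $P_i(\hat u)=P_i(\tilde u)$ for every $i\ge1$. It therefore has the same active value at $x$ as $\tilde u$. But $P_0(\hat u)=P_0(u_0)$, a contradiction.

Thus, near $h(u_0)$, the map $F$ is a function of the active value at one point $y(u_0)$. If two different points had this property, splicing would make $F$ locally constant. So $y(u_0)$ is unique, and it is locally constant on $\mathcal B^{\rm reg}$. We obtain:

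> (∗) Let a segment in $h(\mathcal B)$ start at $h(u)$, with $u\in\mathcal B^{\rm reg}$. If the active value at $y(u)$ is constant on the segment, then so is $F$.

Indeed, on the maximal initial interval where $F$ is constant, the states remain in $h(\mathcal B^{\rm reg})$ and $y$ does not change. The local statement then extends the interval unless it is already the whole segment.

**The point does not depend on the state.** The active values of $\mathcal B$ at $x$ form an ellipsoid that is relatively compact in $\bar{\mathcal D}_x$. Removing $Z$ leaves a relatively compact semianalytic set, which has finitely many components [22]. Evaluation is open and has convex fibres, so $\mathcal B^{\rm reg}$ also has finitely many components. It is dense in $\mathcal B$.

If $y$ were not constant, two components with different points $y_1,y_2$ would share a boundary point in $\mathcal B$. Splice states $u_1,u_2$ from these components near that boundary point, using $C_0=\{y_1\}$ and $C_1=\{y_2\}$. By (∗),
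$$\bar u_1(x)=F(h(\hat u))=\bar u_2(x).$$
This is impossible for different components.

Call the common point $\Phi(x)$. Fix a ball $\mathcal B'\subset h(\mathcal B)$ about $h(u_*)$, independent of $x$. Suppose two of its elements have the same active value at $\Phi(x)$. Translate both by one small state so that the first lies in $h(\mathcal B^{\rm reg})$. By (∗) and continuity, $F$ agrees on the original two.

**Continuity.** Suppose $x_i\to x$ and $\Phi(x_i)\to y\ne\Phi(x)$. Splice $u_*$ with a nearby state that has a different active value at $x$, using $C_0=\{y\}$ and $C_1=\{\Phi(x)\}$. The active part of the splice agrees with $\bar u_*$ at $x_i$ for large $i$, but not at $x$. This contradicts continuity of states. ∎

### A.7 Proof of Theorem 1(ii)

Part (i), applied to $h^{-1}$, gives a continuous map $\Psi:M'\to M$. Then $\bar u(x)$ is a function of $\bar u(\Psi\Phi x)$ on an open set of states, so $\Psi\Phi x=x$. By symmetry, $\Psi=\Phi^{-1}$. Hence
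$$\overline{h(u_*+v)}(y)=G(y,\bar v(\Psi y)),$$
where $G$ is continuous and is a homeomorphism onto an open set in each fibre. Invariance of domain gives $n=n'$ and equality of the active ranks.

**Regularity.** Work in coordinates and flat frames. Let $b$ be a small multiple of a basis monomial of $\bar V$ that contains $dx^i$. For small constant $e$, the forms $e$ and $e+(x^i-x_1^i)b$ are closed. They extend to small states depending continuously on $(e,x_1)$.

Their images under $v\mapsto\overline{h(u_*+v)}$ depend continuously on $(e,x_1)$ in $C^1$, and they agree at $y_1=\Phi(x_1)$. Therefore $\partial_yG$ is continuous, and
$$G\big(y,e+(\Psi^iy-\Psi^iy_1)b\big)-G(y,e)=J(y,e)(y-y_1)+o(|y-y_1|).\tag{5}$$
Here $J$ is continuous and the remainder is locally uniform.

Let $t=\Psi^iy-\Psi^iy_1$ be small and nonzero. Sum (5) over $e=0,tb,\dots,(N-1)tb$, where $N=\lfloor c/|t|\rfloor$ and $c$ is a small fixed constant. Injectivity and compactness give
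$$0<c_1\le|G(y,Ntb)-G(y,0)|\le CN|y-y_1|.$$
Thus $|t|\le C|y-y_1|$. So $\Psi$ is Lipschitz, and by symmetry so is $\Phi$.

By Rademacher's theorem, $\Phi$ is differentiable at a dense set of points $x=\Psi y$. At such a point, let $x_1$ approach $x$ along the $i$-th coordinate axis in (5). This gives
$$\partial_eG(y,e)\,b=J(y,e)\,\partial_i\Phi(x).$$
These derivatives are bounded and equicontinuous in $e$, uniformly over that dense set of $y$. By Arzelà–Ascoli and continuity of $G$, the derivative $\partial_eG$ exists everywhere and is jointly continuous. Hence $G$ is $C^1$.

The same argument applies to its fibrewise inverse, so $\partial_eG$ is invertible. Since $y\mapsto G(y,(\Psi^iy-x_1^i)b)$ is $C^1$, the implicit function theorem shows that $\Psi^i$ is $C^1$. By symmetry, $\Phi$ is a $C^1$ diffeomorphism.

**Degrees and twists.** We use an elementary lemma.

**Lemma A5.** *Let $1\le l\le k\le n$. Suppose a linear map $L:\Lambda^k\mathbb R^n\to\Lambda^l\mathbb R^n$ satisfies $\xi\wedge L(\xi\wedge b)=0$ for all $\xi,b$. Then $L=0$ if $l<k$, and $L$ is scalar if $l=k$.*

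*Proof.* Let $\beta=\xi_1\wedge\dots\wedge\xi_k\ne0$. Every $\xi_i\wedge L\beta$ vanishes, so $\beta$ divides $L\beta$. This settles the case $l<k$. If $l=k$, every decomposable form is an eigenvector. Its eigenvalue is a continuous function with finitely many values on the connected Grassmannian, so it is constant. ∎

Identify tangent spaces through $d\Phi$. Add to $v$ a small active state equal to $\langle\xi,x-x_1\rangle\,\xi\wedge b$ near $x_1$. This changes $d\,\overline{h(u_*+v)}$ at $\Phi(x_1)$ by $\xi\wedge\partial_eG(\xi\wedge b)$, which must vanish.

Apply Lemma A5 to each block in flat frames. The map $\partial_eG$ does not lower degree, and its diagonal blocks have the form $\mathrm{id}\otimes g_k(x,e)$. Each $g_k$ is invertible because $\partial_eG$ is.

Let $k<n$. For multi-indices $I,J$ of length $k$, we have $\partial G_I/\partial e_J=\delta_{IJ}g_k$. So $G_I$, and hence $g_k$, is independent of $e_J$ for $J\ne I$. There are at least two such multi-indices, so $g_k$ is independent of all components of degree $k$.

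Consequently, for small active $v$ of pure degree $k$,
$$\big(\overline{h(u_*+v)-h(u_*)}\big)_k=\Phi_*(g_kv),\qquad g_k=g_k(x,0).\tag{6}$$
Thus $g_kv$ is closed as a distribution for every exact $v$ with values in $\bar F_k$. Locally constant choices of $v$ give $dg_k\wedge dx^I=0$ for all $I$. Since $k<n$, this implies $dg_k=0$. So $g_k$ is an isomorphism of flat bundles.

In the fully active case, degree $n$ follows from $F_n\cong F_1^*\otimes o(M)$. ∎

### A.8 Proofs of Theorem 2 and Corollary 5

We first record a consequence of Lemma A5.

> (†) Let $S$ be a bundle map from two-forms to one-forms, with distributional coefficients and values in flat bundles. If $Sv$ is closed for every smooth exact $v$, then $S=0$.

To see this, test locally with $\xi\wedge b$ and $\langle\xi,x\rangle\,\xi\wedge b$. This gives $\xi\wedge S(\xi\wedge b)=0$, and the lemma applies.

The active ranks agree, so the two systems are both fully active or both dielectric. In the first case, (6) is the asserted affine formula.

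**The magnetic field of a dielectric.** Now (6) gives $D'=c\,\Phi_*D+D_0'$ with $c\ne0$. Differentiating along solutions gives
$$d(\mu'^{-1}B')=c\,\Phi_*d(\mu^{-1}B).$$
By positivity, $d\mu'^{-1}$ is injective on exact forms. Hence $B'=LB$ for a linear map $L$, which is bounded because $h$ is continuous. Differentiating this relation at a smooth state gives
$$L\,dE(D)=dE'(c\,\Phi_*D+D_0').$$
Differentiate twice in smooth exact directions $D_1,D_2$. We obtain
$$L\,d(N\Sigma)=\Phi_*d(N'\Sigma),\qquad\Sigma=D_1\odot D_2,\tag{7}$$
where $N=\partial_D^2E(x,D(x))$ is smooth and $N'$ is a continuous bundle map.

The products $D_1\odot D_2$ span a dense subspace of $C^\infty(\operatorname{Sym}^2\bar V)$. Indeed, a distribution that annihilates them satisfies the hypothesis of (†). So (7) holds for every smooth $\Sigma$.

Given $x$, choose the smooth state so that $D(x)$ is regular. Then $N(x)$ is onto. Otherwise, some $e\ne0$ would satisfy $\partial_D^3\mathcal E_e(e,\cdot,\cdot)=0$, and every speed would have zero derivative in the direction $e$.

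Using a local right inverse of $N$ in (7), we get
$$L\,da=\Phi_*d(Ra)$$
for smooth one-forms $a$ supported near $x$. Here $R$ is a continuous endomorphism of $T^*M$.

Taking $a=d\phi$ and $a=\phi\,d\phi$ gives $d(R\,d\phi)=0$ and $d\phi\wedge R\,d\phi=0$. The second identity makes $R$ scalar, and the first makes that scalar locally constant. These constants agree on overlaps. A partition of unity and density give $L=c'\Phi_*$, with $c'\ne0$ because $h$ is injective.

**The constitutive law.** In both cases, differentiate the affine formula in time. It follows that
$$\Theta(x,u(x)):=\Phi^*K'(h(u))-gK(u)$$
is closed for every nearby state $u$. Linearizing and applying (†) gives $\partial_e\Theta=0$. So $\Theta$ is a fixed closed form, which proves Theorem 2. ∎

**Kerr media.** Identify the manifolds through $\Phi$, and write $g=\operatorname{diag}(c,c')$. Here $H=\star B$ and $E=(1+\kappa|D|^2)\star D$. Theorem 2 gives
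$$c'\star'=c\,\star,\qquad E'(cD+D_0')=c'E(D)+\alpha_E,$$
for a fixed one-form $\alpha_E$. In each fibre, the second identity is polynomial and holds on an open set, so it holds for all $D$.

Its second derivative at $D=0$ gives $\partial_D^2E'(D_0')=0$, which forces $D_0'=0$. Its linear term then gives $c\,\star'=c'\star$. Positivity of the Hodge stars implies $c=c'$ and $\star'=\star$. In dimension three, the star on two-forms determines the metric. Finally, the cubic term gives $\kappa=c^2\kappa'$. This proves Corollary 5. ∎

### A.9 Proof of Theorem 3

Let $X(u_*)\ne0$. Choose a bounded linear functional $\ell$ on $H^{s-1}$ with $\ell(X(u_*))=1$. For small $r$, put
$$\Sigma=\{z\in\mathcal X:\ \ell(z-u_*)=0,\ \|z-u_*\|<r\}.$$
Near $u_*$, the functional $\ell$ increases along solutions at rate at least $1/2$. The flow is jointly continuous, so the local crossing time of $\Sigma$ is unique and continuous. Hence $(t,z)\mapsto\varphi_tz$ is a homeomorphism from $(-r,r)\times\Sigma$ onto a neighborhood of $u_*$.

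Make the same construction for the second system, with the same small $r$. Both $\Sigma$ and $\Sigma'$ are balls of radius $r$ in separable infinite-dimensional Hilbert spaces. So there is an isometry $\iota:\Sigma\to\Sigma'$. The map $\varphi_tz\mapsto\varphi_t'\,\iota(z)$ is the required homeomorphism. ∎
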